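\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\begin{document}

\title{Data-driven $H_{\infty}$ predictive control for constrained systems with unknown disturbance energy: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies data-driven $H_\infty$ predictive control of constrained linear systems when only an upper limit on the disturbance energy is known.
First, several controllers, each tuned to a different energy, are certified from data.
Then, Lagrange duality is used to combine them in a moving horizon scheme that measures the state and the performance output.
Suppose that an explicit index of the design energies and the target energy ranges is at most one, and that the initial state and the disturbance fit in the largest range.
The scheme is then recursively feasible, stabilizing and constraint satisfying, and its gain bound is set by the range in which the disturbance actually falls.
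The threshold is sharp: above it, there is a plant on which no causal controller gives such a guarantee.
In particular, let the plant start at rest and let the energy range over a ratio $R\geq4$.
One controller is within a factor two of given controllers tuned to $\kappa$ times the actual energy, for every plant that has such controllers, if and only if $\kappa\geq(2+\ln(R/4))^2$.
A double integrator already requires the order $\ln^2R$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{ecorded} trajectories are often easier to obtain than an accurate model, and many control designs can now be carried out on such records directly.
For linear systems, stabilization and $H_\infty$ control reduce to linear matrix inequalities (LMIs) whose coefficients are the data \cite{depersis,waarde,finsler}.

Model predictive control (MPC) adds the treatment of time-domain constraints, and its minimax version \cite{kothare} combines well with these LMIs.
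In \cite{xie}, a data-driven minimax MPC scheme has been developed for pointwise bounded noise.
In \cite{xieiqc}, the approach has been extended to uncertainties described by integral quadratic constraints.
In \cite{mannini}, the model-based minimax problem without output constraints has been solved for a known bound on the disturbance energy.

Under constraints, the attainable $H_\infty$ level depends on that energy.
A controller tuned to small disturbances attenuates them well but may violate the constraints for large ones, and a controller tuned to large disturbances is cautious.
Moving horizon $H_\infty$ control was introduced in \cite{scherer,chen} to manage this conflict online.
The closest results to this article are its two data-driven versions.
In \cite[Theorem 2]{wu}, Wu, Guo, Li and Chen state constraint satisfaction, stability and dissipation for a scheme based on input-state-disturbance data.
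Their theorem assumes that the online problem is feasible and that its solutions are bounded, and its gain bound is the largest level that the algorithm happens to use.
In \cite[Theorem 2]{li}, Li, Kolmanovsky and Chen prove recursive feasibility from a forecast of the remaining disturbance energy.
Their a priori gain is the one belonging to the initial forecast, however small the disturbance turns out to be.

Other methods also adapt to the size of the disturbance.
In \cite{kose,kia}, a family of controllers is scheduled on the state under actuator bounds.
In \cite{bacic}, the state is decomposed among several invariant sets, each with its own feedback gain.
In \cite{yu}, linear controllers are blended by splitting each disturbance sample according to its amplitude.
The last two ideas are both used below.
These works give sufficient conditions. To our knowledge, the exact limit on what can be guaranteed without a forecast has not been determined.

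This article determines that limit. The contributions are as follows:

(1) We propose a moving horizon scheme that combines $N$ data-based designs. Under a scalar condition $\mathcal K\leq1$ and one condition on the initial state and the total disturbance energy, we prove the four types of properties considered in \cite[Theorem 2]{wu}. Feasibility and boundedness of the later solutions are no longer assumed, and the gain bound is an explicit function of the actual energy (Theorem 1). The case $N=1$ gives the fixed-forecast guarantee.

(2) We prove that $\mathcal K\leq1$ is the exact condition for such a guarantee to be available on every plant. The sufficiency extends to nonlinear output feedback designs for a known plant. The necessity holds against all causal controllers and for any prescribed loss in the gains (Theorem 2).

(3) For energies in $[e_*,Re_*]$, we compute the least factor $\kappa$ such that one controller always comes within a factor two of designs tuned to $\kappa$ times the actual energy. It equals $R$ for $R\leq4$ and $(2+\ln(R/4))^2$ for $R\geq4$ (Corollary 1). For comparison, a fixed forecast exceeds the smallest energy by the factor $R$.

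The results concern a new online problem, and not the algorithm of \cite{wu} itself.
Section II states the problem.
Section III presents the data-based LMIs, the dual formulation, the control algorithm and the converse results.
Section IV treats an example, and Section V concludes.

{\bf Notations:} For a vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. For a signal, $\|w\|_2^2=\sum_{t\geq0}\|w(t)\|^2$ is its energy. For a matrix, $\|M\|$, $M^T$ and $M^+$ are the spectral norm, the transpose and the pseudo-inverse. Inequalities between symmetric matrices are in the semidefinite order, $\ast$ marks blocks fixed by symmetry, and $\mathrm{col}(\cdot)$ stacks its arguments.

\section{Problem formulation}
Consider the system
\begin{subequations}\label{sys}
\begin{align}
x(t+1)&=Ax(t)+Bu(t)+Ew(t),\\
y_1(t)&=C_1x(t)+D_1u(t)+E_1w(t),\\
y_2(t)&=C_2x(t)+D_2u(t)
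\end{align}
\end{subequations}
with state $x\in\mathbb R^p$, input $u\in\mathbb R^q$ and disturbance $w\in\mathbb R^l$. The matrices $A,B,E$ are unknown and the other matrices are known. The output $y_1$ measures performance. Each entry of $y_2$ is divided by its positive bound, so that the time-domain constraints read
\begin{equation}\label{con}
\|y_2(t)\|_\infty\leq1,\qquad t\geq0.
\end{equation}
An offline experiment provides matrices $\hat X_-,\hat U,\hat W,\hat X_+$, whose columns are states, inputs, disturbances and successor states.

{\bf Assumption 1.} For a known matrix $\Phi\geq0$, the residual $\Xi=\hat X_+-A\hat X_--B\hat U-E\hat W$ satisfies $\Xi\Xi^T\leq\Phi$.

Let $\Pi$ be the set of all triples $(A,B,E)$ with this property. The exact data of \cite{wu} correspond to $\Phi=0$. The disturbance is not measured online.

Fix $\varepsilon>0$ and put $z=\mathrm{col}(y_1,\varepsilon x)$. The added entry will give stability without a detectability assumption.

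{\bf Definition 1.} Let $\gamma,\alpha>0$. A pair $(Q,L)$ with $Q=Q^T>0$ is a \emph{$(\gamma,\alpha)$-certificate} for (\ref{sys}) if, with $V(x)=x^TQ^{-1}x$ and $u=LQ^{-1}x$, all $x$ and $w$ satisfy
\begin{subequations}\label{cert}
\begin{align}
V(Ax+Bu+Ew)+\gamma^{-2}\|z\|^2&\leq V(x)+\|w\|^2,\label{certa}\\
\alpha\|y_2\|_\infty^2&\leq V(x).\label{certb}
\end{align}
\end{subequations}

To discuss limitations, we also need a larger class of controllers. Given a measurement $y_0=C_0x+E_0w$, a \emph{causal controller} is any sequence of maps $u(t)=\pi_t(y_0(0),\dots,y_0(t))$. The maps may be nonlinear and may depend on the true model. State feedback is the case $y_0=x$.

{\bf Definition 2.} A controller is \emph{$(\gamma,\alpha)$-admissible} if $x(0)=0$ and $\|w\|_2^2\leq\alpha$ imply (\ref{con}) and $\|y_1\|_2\leq\gamma\|w\|_2$.

Summing (\ref{certa}) over time and using (\ref{certb}) shows that a $(\gamma,\alpha)$-certificate gives a $(\gamma,\alpha)$-admissible state feedback.

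We are given $N$ designs with levels $(\gamma_k,\alpha_k)$, together with energy thresholds $e_k$, where
\begin{equation}\label{levels}
0<\gamma_1\leq\dots\leq\gamma_N,\qquad0<\alpha_1\leq\dots\leq\alpha_N,\qquad0=e_0<e_1<\dots<e_N.
\end{equation}
The goal is a single controller that satisfies (\ref{con}) for energies up to $e_N$ and performs like design $j$ whenever the energy is at most $e_j$. The controller is not told $j$. We write
\[
\delta_j=e_j-e_{j-1},\qquad\Gamma_j=(\gamma_1^2+\dots+\gamma_j^2)^{1/2}.
\]

\section{Main results}
We first obtain certificates from data. Next, a Lagrange dual problem tells us how to distribute the disturbance among the designs. We then give the moving horizon algorithm, and finally show that its condition cannot be weakened.

\subsection{Data-driven certificates for $H_\infty$ control}
Let $\Theta=\mathrm{col}(\hat X_+,-\hat X_-,-\hat U,-\hat W)$ and $J=\mathrm{col}(I,0,0,0)$, with the same row partition. Define
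\[
H=\begin{bmatrix}0&0\\Q&0\\L&0\\0&I\end{bmatrix},\qquad
\Omega=\begin{bmatrix}Q&0\\0&I\end{bmatrix},\qquad
S=\begin{bmatrix}C_1Q+D_1L&E_1\\\varepsilon Q&0\end{bmatrix},
\]
and let $c_m$ be the $m$th row of $C_2Q+D_2L$. Consider the following LMIs in $(Q,L,\lambda)$:
\begin{equation}\label{lmi}
\begin{bmatrix}J(Q-\lambda\Phi)J^T+\lambda\Theta\Theta^T&H&0\\\ast&\Omega&S^T\\\ast&\ast&\gamma^2I\end{bmatrix}\geq0,\qquad
\begin{bmatrix}\alpha^{-1}&c_m\\\ast&Q\end{bmatrix}\geq0\ \text{ for all }m.
\end{equation}
The next lemma is a variant of the tests in \cite{waarde,finsler,wu}.

{\bf Lemma 1.} (a) If (\ref{lmi}) holds with $Q>0$ and $\lambda\geq0$, then $(Q,L)$ is a $(\gamma,\alpha)$-certificate for every system in $\Pi$.

(b) Let $\Phi=0$ and let $\mathrm{col}(\hat X_-,\hat U,\hat W)$ have full row rank. If $(Q,L)$ is a $(\gamma,\alpha)$-certificate for which (\ref{certa}) is strict at all $(x,w)\neq0$, then (\ref{lmi}) holds for some $\lambda\geq0$.

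\textbf{Proof:} The second group of LMIs says that $\alpha c_m^Tc_m\leq Q$, which is equivalent to (\ref{certb}). For a system in $\Pi$, put $Z=[I\ A\ B\ E]$. Then $ZJ=I$, $Z\Theta=\Xi$ and $ZH=[AQ+BL\ \ E]$. Multiplying the first LMI by $\mathrm{diag}(Z,I,I)$ and its transpose gives
\[
M:=\begin{bmatrix}Q&ZH&0\\\ast&\Omega&S^T\\\ast&\ast&\gamma^2I\end{bmatrix}\geq\mathrm{diag}\big(\lambda(\Phi-\Xi\Xi^T),0,0\big)\geq0.
\]
By Schur complements, $M\geq0$ is equivalent to $(ZH)^TQ^{-1}ZH+\gamma^{-2}S^TS\leq\Omega$. Evaluated at $\mathrm{col}(Q^{-1}x,w)$, this is (\ref{certa}), which proves (a).

In (b), we have $M>0$, and the rank condition gives $\ker\Theta^T=\mathrm{range}\,Z^T$. Hence the part of the first LMI that does not contain $\lambda$ is positive definite on the kernel of $\mathrm{diag}(\Theta\Theta^T,0,0)$. Finsler's lemma states that a symmetric matrix $M_0$ which is positive definite on the kernel of $M_1\geq0$ satisfies $M_0+\lambda M_1>0$ for large $\lambda$. This proves (b). \hfill$\Box$

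\textbf{Remark 1:} The designs in \cite{wu,li} consist of a gain $K$ and a matrix $P>0$ that satisfy a strict bounded real inequality at level $\gamma$, with (\ref{con}) imposed on an ellipsoid $x^TPx\leq\sigma_s$. For small $\varepsilon$, such a design gives the $(\gamma,\sigma_s/\gamma^2)$-certificate $Q=\gamma^2P^{-1}$, $L=KQ$. Theorem 1 below uses only Definition 1. It therefore also applies to certificates from the test in \cite{li}, which needs no disturbance records when $E=I$ and $E_1=0$.

\subsection{Lagrange dual formulation of the energy allocation}
Define the index
\begin{equation}\label{index}
\mathcal K=\max_{\nu\in\mathbb R^N}\ \sum_{j=1}^N\delta_j\nu_j\qquad\text{s. t.}\quad\sum_{j=k}^N\delta_j\nu_j^2\leq\frac1{\alpha_k},\quad k=1,\dots,N.
\end{equation}
It depends only on the energies in (\ref{levels}), and not on the plant or the gains. The problem is convex, its feasible set is compact, and $\nu=0$ is strictly feasible. Thus a maximizer $\nu$ exists, and it has Lagrange multipliers $\mu_k/2\geq0$. With $a_j=\mu_1+\dots+\mu_j$, the optimality conditions are
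\begin{equation}\label{kkt}
a_j\nu_j=1,\qquad\mu_k\sum_{j=k}^N\delta_j\nu_j^2=\frac{\mu_k}{\alpha_k}.
\end{equation}
In particular, $a_j>0$ and $\nu_j>0$. For $s\in(e_{j-1},e_j]$, let $\theta_k(s)=\mu_k/a_j$ if $k\leq j$, and $\theta_k(s)=0$ if $k>j$. These weights are nonnegative and sum to one. We interpret $\theta_k(s)$ as the share of the disturbance assigned to design $k$ after energy $s$ has arrived. For $s\in[0,e_N]$, put
\[
b_k(s)=\int_0^s\theta_k(\tau)^2d\tau,\qquad G(s)=\sum_{k=1}^N\gamma_k\sqrt{b_k(s)}.
\]

{\bf Lemma 2.} The following statements hold.

(a) $\sum_{k=1}^N\sqrt{b_k(e_N)/\alpha_k}=\mathcal K$.

(b) If $0\leq s\leq e_j$, then $G(s)^2\leq\min\{\Gamma_j^2s,\ \mathcal K^2\gamma_j^2\alpha_j\}$.

(c) Let $v$ belong to a Hilbert space, let $s\geq0$, and let $s'=s+\|v\|^2\leq e_N$. Put $v_k=\bar\theta_kv$, where $\bar\theta_k$ is the mean of $\theta_k$ over $[s,s']$, and put $v_k=0$ if $v=0$. Then $\sum_kv_k=v$ and $\|v_k\|^2\leq b_k(s')-b_k(s)$.

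\textbf{Proof:} By (\ref{kkt}), $b_k(e_N)=\mu_k^2\sum_{j\geq k}\delta_j\nu_j^2=\mu_k^2/\alpha_k$. The sum in (a) therefore equals
\[
\sum_k\frac{\mu_k}{\alpha_k}=\sum_k\mu_k\sum_{j\geq k}\delta_j\nu_j^2=\sum_ja_j\delta_j\nu_j^2=\sum_j\delta_j\nu_j=\mathcal K.
\]
In (b), we have $b_k(s)=0$ for $k>j$, and $\sum_kb_k(s)\leq s$ because $\sum_k\theta_k^2\leq1$. The Cauchy--Schwarz inequality gives the first bound. The second follows from (a), since $\gamma_k\sqrt{\alpha_k}\leq\gamma_j\sqrt{\alpha_j}$ for $k\leq j$. In (c), the means sum to one, and $\bar\theta_k^2(s'-s)\leq\int_s^{s'}\theta_k^2$ by the Cauchy--Schwarz inequality. \hfill$\Box$

\textbf{Remark 2:} Problem (\ref{index}) is the dual description of a latent group norm \cite{jacob} with nested groups. Its constraints imply $\mathcal K\leq\sum_k\sqrt{\delta_k/\alpha_k}$. This upper bound corresponds to assigning each energy interval to a single design, as in the doubling trick of online learning \cite{cesa}. It shows that, whenever $e_N<\alpha_N$, any finite number of more aggressive designs can be placed below design $N$ by choosing their thresholds small enough.

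\subsection{Moving horizon predictive control}
For each $k$, let $\mathcal C_k$ be a nonempty compact set of $(\gamma_k,\alpha_k)$-certificates. It may be a single solution of (\ref{lmi}). It may also consist of all solutions with $rI\leq Q\leq r^{-1}I$, $\|L\|\leq r^{-1}$ and $0\leq\lambda\leq r^{-1}$ for a small $r>0$, in which case the gains are redesigned online.

The controller stores one scalar,
\[
Y_t=\Big(\sum_{i=0}^{t-1}\|z(i)\|^2\Big)^{1/2},\qquad Y_0=0,
\]
which plays the role of the dissipation record in \cite{scherer,chen}. At time $t$, it solves
\begin{subequations}\label{mpc}
\begin{align}
\min\ \ &\sigma\quad\text{over }\sigma\in[0,e_N],\ (Q_k,L_k)\in\mathcal C_k,\ \xi_k\in\mathbb R^p,\ \eta_k\in\mathbb R\notag\\
\text{s. t.}\ \ &\sum_{k=1}^N\xi_k=x(t),\qquad\sum_{k=1}^N\gamma_k\eta_k\geq Y_t,\label{mpca}\\
&\xi_k^TQ_k^{-1}\xi_k+\eta_k^2\leq b_k(\sigma),\qquad k=1,\dots,N.\label{mpcb}
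\end{align}
\end{subequations}
The feasible set is compact, so the minimum $\sigma_t$ is attained whenever the problem is feasible. Each $b_k$ is affine on every interval $[e_{j-1},e_j]$, and there (\ref{mpcb}) is an LMI by a Schur complement. Feasibility is monotone in $\sigma$. For the two choices of $\mathcal C_k$ above, bisection over $j$ therefore solves (\ref{mpc}) with $O(1+\log N)$ semidefinite programs.

\begin{algorithm}
\caption{Moving Horizon Control Without an Energy Forecast}
\noindent\textbf{1):} Compute the sets $\mathcal C_k$ from the data and the functions $b_k$ from (\ref{index}). Set $t=0$ and $Y_0=0$.

\noindent\textbf{2):} Measure $x(t)$ and find a minimizer of (\ref{mpc}).

\noindent\textbf{3):} Apply $u(t)=\sum_{k=1}^NL_kQ_k^{-1}\xi_k$.

\noindent\textbf{4):} Set $Y_{t+1}=(Y_t^2+\|z(t)\|^2)^{1/2}$, increase $t$ by one, and return to \textbf{2)}.
\end{algorithm}

\noindent\textbf{Theorem 1:} For levels as in (\ref{levels}), suppose that

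$\bullet$ $\mathcal K\leq1$;

$\bullet$ each $\mathcal C_k$ is a nonempty compact set of $(\gamma_k,\alpha_k)$-certificates for (\ref{sys});

$\bullet$ $x(t)$ is known at time $t$, and $y_1(t)$ is known at time $t+1$;

$\bullet$ problem (\ref{mpc}) is feasible at $t=0$, and $\sigma_0+\|w\|_2^2\leq e_N$.

\noindent Then the closed loop under Algorithm 1 has the following properties, for every $j\geq1$ with $\sigma_0+\|w\|_2^2\leq e_j$:

(i) Problem (\ref{mpc}) is feasible at every time, $\sigma_{t+1}\leq\sigma_t+\|w(t)\|^2$, and the constraint (\ref{con}) holds.

(ii) $\varepsilon^2\|x\|_2^2\leq\Gamma_j^2(\sigma_0+\|w\|_2^2)$, so $x(t)\to0$. For $w=0$, the origin $x=0$ is asymptotically stable.

(iii) The performance output satisfies
\[
\|y_1\|_2^2\leq\min\big\{\Gamma_j^2(\sigma_0+\|w\|_2^2),\ \gamma_j^2\alpha_j\big\}.
\]
If $x(0)=0$, then $\sigma_0=0$, and the gain is at most $\Gamma_j$ on all disturbances of energy at most $e_j$.

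(iv) For all $t\geq t_0\geq0$, we have $\Gamma_j^2\sigma_{t_0}-Y_{t_0}^2\geq0$ and
\[
\sum_{i=t_0}^t\big(\|y_1(i)\|^2-\Gamma_j^2\|w(i)\|^2\big)\leq\Gamma_j^2\sigma_{t_0}-Y_{t_0}^2.
\]

\noindent\textbf{Proof:} Suppose that (\ref{mpc}) is feasible at time $t$ and that $\sigma'=\sigma_t+\|w(t)\|^2\leq e_N$. Take the minimizer used by the algorithm and put $u_k=L_kQ_k^{-1}\xi_k$. Apply Lemma 2(c) with $v=w(t)$ and $s=\sigma_t$. This gives $w(t)=\sum_kw_k$ with $\|w_k\|^2\leq b_k(\sigma')-b_k(\sigma_t)$. Define
\begin{gather*}
\xi_k^+=A\xi_k+Bu_k+Ew_k,\qquad z_k=\mathrm{col}(C_1\xi_k+D_1u_k+E_1w_k,\ \varepsilon\xi_k),\\
\eta_k^+=\big(\eta_k^2+\gamma_k^{-2}\|z_k\|^2\big)^{1/2}.
\end{gather*}
These quantities are used only in the proof, and the controller need not know them. By (\ref{certa}) and (\ref{mpcb}),
\[
(\xi_k^+)^TQ_k^{-1}\xi_k^++(\eta_k^+)^2\leq\xi_k^TQ_k^{-1}\xi_k+\eta_k^2+\|w_k\|^2\leq b_k(\sigma').
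\]
Linearity gives $\sum_k\xi_k^+=x(t+1)$ and $\sum_kz_k=z(t)$. By (\ref{mpca}) and the triangle inequality,
\[
Y_{t+1}=\|\mathrm{col}(Y_t,z(t))\|\leq\Big\|\sum_k\mathrm{col}(\gamma_k\eta_k,z_k)\Big\|\leq\sum_k\gamma_k\eta_k^+.
\]
Thus $(\sigma',Q_k,L_k,\xi_k^+,\eta_k^+)$ is feasible at time $t+1$, and $\sigma_{t+1}\leq\sigma'$. By induction, the problem is always feasible and
\begin{equation}\label{sigma}
\sigma_t\leq\sigma_0+\sum_{i=0}^{t-1}\|w(i)\|^2\leq e_j.
\end{equation}
Moreover, (\ref{certb}), (\ref{mpcb}) and Lemma 2(a) give
\[
\|y_2(t)\|_\infty\leq\sum_k\|C_2\xi_k+D_2u_k\|_\infty\leq\sum_k\sqrt{b_k(\sigma_t)/\alpha_k}\leq\mathcal K\leq1.
\]
This proves (i).

The constraints of (\ref{mpc}) imply $Y_t\leq G(\sigma_t)$. Hence Lemma 2(b) yields
\begin{equation}\label{Y}
Y_t^2\leq\min\{\Gamma_j^2\sigma_t,\ \gamma_j^2\alpha_j\}.
\end{equation}
Since $Y_t^2\to\|y_1\|_2^2+\varepsilon^2\|x\|_2^2$, inequalities (\ref{sigma}) and (\ref{Y}) give the bounds in (ii) and (iii).

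For stability, fix $(Q,L)\in\mathcal C_1$ and note that $b_1(s)=s$ on $[0,e_1]$. If $x(0)^TQ^{-1}x(0)\leq e_1$, then taking $\xi_1=x(0)$ and all other $\xi_k$ and all $\eta_k$ equal to zero shows that $\sigma_0\leq x(0)^TQ^{-1}x(0)$. For $w=0$, we obtain $\varepsilon^2\|x\|_2^2\leq\gamma_1^2x(0)^TQ^{-1}x(0)$, which gives Lyapunov stability and convergence. The same choice gives $\sigma_0=0$ when $x(0)=0$.

Finally, (\ref{Y}) and (i) give $Y_{t_0}^2\leq\Gamma_j^2\sigma_{t_0}$ and
\[
\sum_{i=t_0}^t\|y_1(i)\|^2\leq Y_{t+1}^2-Y_{t_0}^2\leq\Gamma_j^2\Big(\sigma_{t_0}+\sum_{i=t_0}^t\|w(i)\|^2\Big)-Y_{t_0}^2,
\]
which is (iv). \hfill$\Box$

\textbf{Remark 3:} Take $N=1$ and $e_1=\alpha_1$, so that $\mathcal K=1$ and $\Gamma_1=\gamma_1$. In the notation of Remark 1, the condition $x(0)^TPx(0)+\gamma_1^2\|w\|_2^2\leq\sigma_s$ then gives (\ref{con}) and $\|y_1\|_2^2\leq x(0)^TPx(0)+\gamma_1^2\|w\|_2^2$. This is the a priori guarantee of \cite{li}. For $N>1$, the bound improves automatically when the disturbance is small. The cost is the condition $\mathcal K\leq1$ and the replacement of $\gamma_j$ by $\Gamma_j$. If consecutive gains have ratio at least $r>1$, then $\Gamma_j\leq\gamma_j/\sqrt{1-r^{-2}}$.

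\textbf{Remark 4:} If $E_1=0$, then $y_1$ is known from $x$ and $u$. For arbitrary $E_1$, the state alone suffices when $\Phi=0$ and the certificates come from (\ref{lmi}).

To see this, let $\Delta=[\Delta_A\ \Delta_B\ \Delta_E]$ be the difference of two members of $\Pi$. Multiplying the first LMI by $\mathrm{diag}([0\ \Delta],I,I)$ and its transpose produces a zero diagonal block. Hence $[0\ \Delta]H=0$, that is, $\Delta_AQ+\Delta_BL=0$ and $\Delta_E=0$. The data therefore determine $E$ and every $A+BL_kQ_k^{-1}$, and $\tilde w(t)=E^+Ew(t)$ can be computed at time $t+1$.

Run the algorithm with $\tilde y_1=C_1x+D_1u+E_1\tilde w$ in place of $y_1$. The resulting $x,u,y_2$ are those generated by $\tilde w$, and $\|\tilde w(t)\|\leq\|w(t)\|$, so (i) and (ii) persist. Setting $x=0$ in (\ref{certa}) gives $\|E_1\|\leq\gamma_1$. Since $\tilde w$ and $w-\tilde w$ are orthogonal,
\[
\|y_1\|_2\leq\Gamma_j(\sigma_0+\|\tilde w\|_2^2)^{1/2}+\gamma_1\|w-\tilde w\|_2\leq(\Gamma_j^2+\gamma_1^2)^{1/2}(\sigma_0+\|w\|_2^2)^{1/2}.
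\]

\subsection{Sharpness of the threshold}
The condition $\mathcal K\leq1$ was derived for one algorithm and for quadratic storage functions. We now show that it is the exact condition for the problem itself.

\noindent\textbf{Theorem 2:} Let the energies $\alpha_k$ and $e_k$ be as in (\ref{levels}).

(i) Suppose that $\mathcal K\leq1$. Consider any known plant (\ref{sys}) and any measurement $y_0$ for which there are $(\gamma_k,\alpha_k)$-admissible causal controllers, with $\gamma_1\leq\dots\leq\gamma_N$. Then a single causal controller using the same measurement is $(\Gamma_j,e_j)$-admissible for all $j$.

(ii) Suppose that $\mathcal K>1$, and let $f:(0,\infty)\to(0,\infty)$ be any function. Then there are gains $\gamma_1<\dots<\gamma_N$ and a plant with $2N$ states and one constraint such that

$\bullet$ $(A,B)$ is stabilizable and $(C_1,A)$ is observable;

$\bullet$ for suitable exact data, (\ref{lmi}) has a solution with $Q>0$ and $\lambda\geq0$ at every level $(\gamma_k,\alpha_k)$;

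$\bullet$ no causal state feedback controller is $(f(\gamma_j),e_j)$-admissible for all $j$.

\noindent\textbf{Proof:} (i) We use purified measurements, as in \cite{bental}. Let $\mathcal M_tw$ be the vector of measurements up to time $t$ for $x(0)=0$ and $u=0$. Let $P_t$ be the orthogonal projection of $\ell_2$ onto $(\ker\mathcal M_t)^\perp$, and let $P_{-1}=0$. These projections increase with $t$, and $P_tw$ and $\mathcal M_tw$ determine each other.

By induction on $t$, every causal controller acts from rest as $u(t)=F_t(P_tw)$ for some maps $F_t$. Conversely, any such maps can be implemented by subtracting the known effect of past inputs from the measurements. Let $F_{k,t}$ represent the $k$th given controller.

Let $\|w\|_2^2\leq e_N$. Decompose $w$ into the orthogonal pieces $(P_t-P_{t-1})w$, $t\geq0$, and $w-\lim_tP_tw$. Split these pieces by Lemma 2(c), taking $s=\|P_{t-1}w\|_2^2$ for the former and $s=\lim_t\|P_tw\|_2^2$ for the last. Let $w_k$ be the sum of all the $k$th parts. Orthogonality and telescoping give
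\[
\sum_kw_k=w,\qquad\|w_k\|_2^2\leq b_k(\|w\|_2^2).
\]
Furthermore, $P_tw_k$ is the sum of the $k$th parts with indices $0,\dots,t$, so it is a function of $P_tw$.

Put $\rho_k=\sqrt{b_k(e_N)/\alpha_k}$, and omit the indices with $\rho_k=0$, for which $w_k=0$. Define the causal controller
\[
u(t)=\sum_k\rho_kF_{k,t}(P_tw_k/\rho_k),
\]
with $u(t)=0$ if $\|P_tw\|_2^2>e_N$. By linearity of the plant, its trajectory is the sum over $k$ of $\rho_k$ times the trajectory of controller $k$ under $w_k/\rho_k$. This disturbance has energy at most $\alpha_k$. Hence
\[
\|y_2(t)\|_\infty\leq\sum_k\rho_k=\mathcal K\leq1,\qquad\|y_1\|_2\leq\sum_k\gamma_k\|w_k\|_2\leq G(\|w\|_2^2).
\]
Lemma 2(b) completes the proof of (i).

(ii) Let $\nu$ maximize (\ref{index}), choose $c\in(1/\mathcal K,1)$, and put $v_j=c\,\nu_j\sqrt{\delta_j}>0$. Then
\begin{equation}\label{v}
\sum_{j\geq k}v_j^2<\frac1{\alpha_k}\quad\text{for all }k,\qquad\sum_jv_j\sqrt{\delta_j}=c\mathcal K>1.
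\end{equation}
Take $x=\mathrm{col}(d,h)$ with $d,h,u,w\in\mathbb R^N$. With the convention $h_0=0$, define
\begin{gather*}
d(t+1)=w(t),\qquad h_j(t+1)=h_{j-1}(t)+v_ju_j(t),\quad j=1,\dots,N,\\
y_1=\mathrm{col}\big(g_1(d_1-u_1),\dots,g_N(d_N-u_N),\ h_N\big),\qquad y_2=h_N.
\end{gather*}
The weights $g_j>0$ are chosen below. The matrix $A$ is nilpotent, $(C_1,A)$ is observable, and $(A,[B\ E])$ is controllable. Persistently exciting signals $(u,w)$ therefore produce exact data with the rank required in Lemma 1(b) \cite[Corollary 2]{willems}.

Let $K_k$ be the feedback with $u_j=d_j$ for $j\geq k$ and $u_j=0$ for $j<k$. The matrix $A_k=A+BK_k$ is nilpotent. For $\tau>0$, put
\[
Q_k=\sum_{i\geq0}A_k^i(EE^T+\tau I)(A_k^i)^T>0,\qquad L_k=K_kQ_k.
\]
The impulse response from $w_j$ to $y_2$ is zero if $j<k$, and is a single pulse of size $v_j$ if $j\geq k$. Thus $C_2Q_kC_2^T\to\sum_{j\geq k}v_j^2$ as $\tau\to0$. By (\ref{v}), we can fix $\tau$ so that $C_2Q_kC_2^T\leq1/\alpha_k$ for all $k$. This gives (\ref{certb}).

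Next, $A_kQ_kA_k^T+EE^T<Q_k$, so $\|Q_k^{-1/2}[A_kQ_k^{1/2}\ \ E]\|<1$. Consequently, for some $r_k<1$, the function $V(x)=x^TQ_k^{-1}x$ satisfies
\[
V(A_kx+Ew)\leq r_k\big(V(x)+\|w\|^2\big).
\]
Under $K_k$, the output $z$ is a linear function of $x$ that involves only the weights $g_1,\dots,g_{k-1}$. Hence (\ref{certa}) is strict for all large $\gamma_k$, with a lower bound that does not depend on $g_k,\dots,g_N$. We can therefore choose $\gamma_1,g_1,\gamma_2,g_2,\dots$ in this order, so that the $\gamma_k$ increase, (\ref{certa}) is strict, and
\begin{equation}\label{g}
\frac{v_kf(\gamma_k)\sqrt{e_k}}{g_k}<\frac{c\mathcal K-1}{N}.
\end{equation}
By Lemma 1(b), the LMIs (\ref{lmi}) are feasible at every level.

Suppose now that a causal controller is $(f(\gamma_j),e_j)$-admissible for all $j$. For $j=1,\dots,N$, let $w(j-1)$ be $\sqrt{\delta_j}$ times the $j$th unit vector, and let $w(t)=0$ for $t\geq N$. The energy of $w$ is $e_N$. The values $d(j)$ and $u(j)$ do not change if $w$ is set to zero from time $j$ onward, and this truncated signal has energy $e_j$. Its gain bound gives
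\[
g_j\big|\sqrt{\delta_j}-u_j(j)\big|\leq f(\gamma_j)\sqrt{e_j}.
\]
For the full signal, (\ref{v}) and (\ref{g}) now yield
\[
y_2(N+1)=\sum_{j=1}^Nv_ju_j(j)>c\mathcal K-(c\mathcal K-1)=1.
\]
This contradicts (\ref{con}). \hfill$\Box$

In this plant, the state reveals every past disturbance exactly. The obstruction thus comes from the unknown future energy alone, and neither more data nor a model can remove it.

We next evaluate the threshold when each design energy is a fixed multiple of its target. For $R>1$, define
\[
\kappa_*(R)=\begin{cases}R,&R\leq4,\\\big(2+\ln(R/4)\big)^2,&R\geq4.\end{cases}
\]

{\bf Lemma 3.} Let $e_*,\kappa>0$ and $R>1$. The supremum of $\mathcal K$ over all $N$ and all $e_*\leq e_1<\dots<e_N=Re_*$, with $\alpha_k=\kappa e_k$, equals $\sqrt{\kappa_*(R)/\kappa}$.

\textbf{Proof:} By scaling, assume that $e_*=\kappa=1$. On $[0,R]$, let $a(s)=\sqrt R$ if $R\leq4$, and $a(s)=\min\{\max\{s,2\},R/2\}$ if $R>4$. In both cases, $\int_0^Rds/a(s)=\sqrt{\kappa_*}$.

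Regard a feasible $\nu$ in (\ref{index}) as the step function equal to $\nu_k$ on $(e_{k-1},e_k]$, and put $F(s)=\int_s^R\nu^2$. For $s\in[e_{k-1},e_k]$, we have $F(s)\leq1/e_k\leq\min\{1,1/s\}$. If $R\leq4$, then $\int_0^Ra\nu^2=\sqrt RF(0)\leq\sqrt{\kappa_*}$. If $R>4$, integration by parts gives
\[
\int_0^Ra\nu^2=2F(0)+\int_2^{R/2}F(s)\,ds\leq2+\ln(R/4)=\sqrt{\kappa_*}.
\]
Therefore $\int\nu\leq(\int a\nu^2)^{1/2}(\int1/a)^{1/2}\leq\sqrt{\kappa_*}$.

For the reverse inequality, put $F_*(s)=\int_s^Ra^{-2}$. If $R\leq4$, then $F_*(s)=1-s/R\leq1-s/4$. If $R>4$, then $F_*(s)$ equals $1-s/4$ on $[0,2]$, $1/s$ on $[2,R/2]$, and $4(R-s)/R^2$ on $[R/2,R]$. In all cases, $F_*(s)\leq\min\{1,1/s\}$.

For $N\geq2$, let $r=R^{1/(N-1)}$ and $e_k=r^{k-1}$, $k=1,\dots,N$. Let $\nu_k$ be $r^{-1/2}$ times the mean of $1/a$ over $(e_{k-1},e_k]$. The Cauchy--Schwarz inequality gives
\[
\sum_{j\geq k}\delta_j\nu_j^2\leq\frac{F_*(e_{k-1})}r\leq\frac1{r\max\{1,e_{k-1}\}}\leq\frac1{e_k}.
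\]
Thus $\nu$ is feasible. Its value is $\sqrt{\kappa_*/r}$, which tends to $\sqrt{\kappa_*}$ as $N\to\infty$. \hfill$\Box$

A \emph{gain curve} is a positive, nondecreasing, left-continuous function $\gamma(\cdot)$ on $[\kappa e_*,\kappa Re_*]$. A plant \emph{attains} the curve if it has a $(\gamma(\alpha),\alpha)$-admissible controller for every $\alpha$ in this interval.

\noindent\textbf{Corollary 1:} Let $e_*,\kappa>0$ and $R>1$.

(i) If $\kappa\geq\kappa_*(R)$ and a known plant attains a gain curve $\gamma(\cdot)$, then one causal controller is $(2\gamma(\kappa e),e)$-admissible for all $e\in[e_*,Re_*]$. If the curve is attained by certificates, Algorithm 1 achieves this without the model, under the measurement assumptions of either Theorem 1 or Remark 4.

(ii) If $\kappa<\kappa_*(R)$, then for every function $f:(0,\infty)\to(0,\infty)$ there are a plant and a gain curve attained by certificates such that no causal state feedback controller is $(f(\gamma(\kappa e)),e)$-admissible for all $e\in[e_*,Re_*]$.

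\noindent\textbf{Proof:} (i) Let $\gamma_0=\gamma(\kappa e_*)$ and $\tilde e_0=0$. For $i\geq1$, let $\tilde e_i$ be the largest $e\in[e_*,Re_*]$ with $\gamma(\kappa e)^2\leq2^i\gamma_0^2$. It exists by left-continuity, and it equals $Re_*$ for large $i$. For each $i$ with $\tilde e_i>\tilde e_{i-1}$, introduce a level with threshold $\tilde e_i$, design energy $\kappa\tilde e_i$ and squared gain $2^i\gamma_0^2$. Every level is attained, and $\mathcal K\leq1$ by Lemma 3.

Given $e\in[e_*,Re_*]$, take the least $i$ with $e\leq\tilde e_i$, and let $j$ be the corresponding level. Then $\gamma(\kappa e)^2\geq2^{i-1}\gamma_0^2$, and
\[
\Gamma_j^2+\gamma_1^2\leq(2+4+\dots+2^i)\gamma_0^2+2\gamma_0^2=2^{i+1}\gamma_0^2\leq4\gamma(\kappa e)^2.
\]
The claims follow from Theorem 2(i), Theorem 1 and Remark 4.

(ii) Lemma 3 provides thresholds with $\alpha_k=\kappa e_k$ and $\mathcal K>1$. Take the plant of Theorem 2(ii), and let $\gamma(\alpha)=\gamma_k$ for the least $k$ with $\alpha\leq\alpha_k$. A $(\gamma_k,\alpha_k)$-certificate remains valid for smaller $\alpha$, so this curve is attained. The requirements at $e=e_1,\dots,e_N$ cannot all hold. \hfill$\Box$

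\textbf{Remark 5:} We do not claim that the factor two is optimal at $\kappa=\kappa_*$. It can be brought arbitrarily close to one while $\kappa$ keeps the order $\ln^2R$. Indeed, the proofs of Theorems 1 and 2(i) give (\ref{con}) and, from rest, $\|y_1\|_2\leq G(\|w\|_2^2)$ for any nonnegative measurable weights with $\sum_k\theta_k=1$ and $\sum_k\sqrt{b_k(e_N)/\alpha_k}\leq1$.

Normalize $e_*=1$ and $e_N=R$. Fix $\chi\geq1$, and put $n=\lceil(\ln R)/\chi\rceil$ and $\kappa=(n+1)^2\exp(2\chi)$. For $k=0,\dots,n$, take
\[
\theta_k(s)=\max\big\{0,\,1-\big|\chi^{-1}\ln\max\{s,1\}-k\big|\big\},\qquad\alpha_k=\kappa\max\{1,\exp((k-1)\chi)\},
\]
and $\gamma_k=\gamma(\alpha_k)$. The weights sum to one, and $b_k(R)\leq\exp((k+1)\chi)$ gives the second required condition. Also, $b_k(s)>0$ implies $\alpha_k\leq\kappa\max\{s,1\}$.

At most three weights are nonzero somewhere on $(s\exp(-\chi),s]$. Each of them satisfies $\sqrt{b_k(s)}\leq(\theta_k(s)+\sqrt2/\chi)\sqrt s$, because $\theta_k$ is $\chi^{-1}$-Lipschitz in $\ln s$ and $\int_0^s\ln^2(s/\tau)\,d\tau=2s$. Any other weight with $b_k(s)>0$ has $\exp((k+1)\chi)\leq s\exp(-\chi)$. Together, these contribute at most $\sqrt s/(\exp(\chi/2)-1)\leq2\sqrt s/\chi$ to $\sum_k\sqrt{b_k(s)}$. The gain on energies up to $e\in[1,R]$ is therefore at most $(1+7/\chi)\gamma(\kappa e)$.

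\section{Numerical Example}
The plant in Theorem 2(ii) grows with the number of levels. This section shows that the order $\ln^2R$ is already necessary for one fixed plant. All values are computed from closed formulas, and no simulation is involved. Consider the double integrator
\begin{equation}\label{di}
x_1(t+1)=x_1(t)+x_2(t)+w(t),\qquad x_2(t+1)=x_2(t)+u(t),\qquad y_1=u,\qquad y_2=x_1.
\end{equation}

For $\omega\in(0,1]$, apply $u=-\omega^2x_1-2\omega x_2$. With $\psi(\zeta)=1/(\zeta-1+\omega)$, the transfer functions from $w$ to $x_1$ and to $u$ are $\psi(1+\omega\psi)$ and $-\omega^2\psi(1-\omega\psi)$. The $H_\infty$ norm of $\psi$ is $1/\omega$, and its $H_2$ norm is at most $\omega^{-1/2}$. Hence $|x_1(t)|\leq2\omega^{-1/2}\|w\|_2$ and $\|u\|_2\leq2\omega\|w\|_2$. Choosing $\omega=4\alpha$ shows that (\ref{di}) attains $\gamma(\alpha)=8\alpha$ for $0<\alpha\leq1/4$. Thus the gain $8e$ is available when the energy $e\leq1/4$ is known.

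\noindent\textbf{Proposition 1:} Let $R>1$, $0<e_*\leq1/(4R\kappa_*(R))$ and $n=\lfloor\log_2(R+1)\rfloor$. Let $M_*$ be the infimum of all $M>0$ for which one causal state feedback controller for (\ref{di}) is $(Me,e)$-admissible for every $e\in[e_*,Re_*]$. Then
\[
n^2/96\leq M_*\leq16\,\kappa_*(R).
\]

\noindent\textbf{Proof:} The upper bound is Corollary 1(i). Suppose that some controller achieves $M<n^2/96$. The formula for $\kappa_*$ gives $n^2\leq4\kappa_*$, and hence $12MRe_*\leq1$.

For $j=1,\dots,n$, put $\delta_j=2^{j-1}e_*$ and $e_j=(2^j-1)e_*\in[e_*,Re_*]$. Let $m=\lfloor1/(12M\delta_n)\rfloor\geq1$ and $\beta=m\delta_n$. Then
\[
\frac1{24M}<\beta\leq\frac1{12M}.
\]
Use $n$ consecutive time blocks of lengths $T_j=2^{n-j}m$, and let $T=\sum_jT_j$. Set $w(t)=\sqrt{\delta_j/T_j}$ on block $j$, and $w(t)=0$ for $t\geq T$. Block $j$ has energy $\delta_j$, and its samples sum to $\sqrt{\delta_jT_j}=\sqrt\beta$. From (\ref{di}),
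\[
x_1(T)=n\sqrt\beta+\sum_{t=0}^{T-1}(T-1-t)u(t).
\]
Truncating $w$ after block $j$ does not change the inputs on that block. Their Euclidean norm is therefore at most $Me_j^{3/2}\leq M(2\delta_j)^{3/2}$. On the same block, $0\leq T-1-t<2T_j$. By the Cauchy--Schwarz inequality, its contribution to the last sum is at most
\[
2T_j^{3/2}M(2\delta_j)^{3/2}\leq6M\beta^{3/2}\leq\sqrt\beta/2
\]
in absolute value. Hence $x_1(T)\geq n\sqrt\beta/2>n/\sqrt{96M}>1$, which violates (\ref{con}). \hfill$\Box$

Table \ref{tab} lists some values of the threshold. For $R=10^6$ and $e_*$ as in Proposition 1, the linear design for the forecast $Re_*$ has the gain bound $8\times10^6e_*$ at every energy. Corollary 1 gives about $3.3\times10^3e$ at energy $e$. This is roughly $2400$ times smaller at $e=e_*$ and $416$ times larger at $e=Re_*$.

Other thresholds protect the upper end of the range. Take $(\gamma_1,\alpha_1)=(0.02,\,0.0025)$ and $(\gamma_2,\alpha_2)=(2,\,0.25)$, with $e_1=0.01\alpha_1$ and $e_2=0.81\alpha_2$. Remark 2 gives $\mathcal K\leq0.1+0.9=1$. By Theorem 2(i), one controller keeps $81\%$ of the energy range of the cautious design with gain at most $2.0001$, and has gain at most $0.02$ for energies up to $e_1$.

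\begin{table}[ht]
\centering
\caption{The threshold for several energy ratios}\label{tab}
\begin{tabular}{c|ccccc}
\hline
$R$&$4$&$10^2$&$10^4$&$10^6$&$10^9$\\\hline
$\kappa_*(R)$&$4$&$27.2$&$96.5$&$208.2$&$455.3$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
This article has determined when $H_\infty$ designs for different disturbance energies can be combined into one controller that respects time-domain constraints. If $\mathcal K\leq1$, a moving horizon scheme built from data-based certificates is recursively feasible and stabilizing within the largest energy range, and its gain bound follows the actual energy. If $\mathcal K>1$, there is a plant on which no causal controller has this property. For an energy ratio $R\geq4$, the exact factor by which the designs must overestimate the energy, in the worst case over plants, is $(2+\ln(R/4))^2$. The best gain factor at this threshold and the extension to persistent disturbances are left open.

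\end{document}
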